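\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}\newcommand{\sR}{\mathscr R}\newcommand{\R}{\mathbb R}
\newcommand{\so}{\mathfrak{so}}\newcommand{\fh}{\mathfrak h}\newcommand{\fk}{\mathfrak k}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\ad}{ad}

\title{A Sharp Generic Convergence Rate for Orthogonal Constrained\\ Minimization with Tensor $\ell_{2,p}$ Regularization}
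\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yu, Lu, and Chen restore hyperspectral images by a proximal block coordinate descent (P-BCD) algorithm for a sparse-core Tucker model with orthogonal constraints. They prove that its accumulation points are stationary. The Kurdyka--\L ojasiewicz theory adds convergence of the whole sequence, at a rate whose exponent depends on the instance. In this paper, we show that the restored image obeys a universal rate. For almost every data tensor, every block extraction operator, and every starting point, the image and stripe errors of the unmodified algorithm are bounded by a constant times the last step. They are therefore summable, and only $o(1/\eta)$ iterates have error above $\eta$. The exponent $1$ is optimal: for every $\theta<1$ we construct an open set of data, with the identity as extraction operator, on which the count can be at least of order $\eta^{-\theta}$. In particular, generic linear convergence from all starting points fails for this model. For exceptional data, no universal polynomial rate holds. Finally, an arbitrarily small random perturbation of the entrywise core weights gives linear convergence from every starting point when the blocks do not overlap.
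\end{abstract}

\section{Introduction}\label{sec:intro}

An observed hyperspectral image (HSI) $\cD\in\R^{I_1\times I_2\times I_3}$ is commonly modeled as the sum of a clean image $\cL$, a tensor $\cS$ of stripes and dead lines, and Gaussian noise. To separate these parts, Liu, Yu, Lu, and Chen \cite{LYLC} minimize
\begin{equation}\label{model}
\Phi(\cZ)=\frac12\|\cL+\cS-\cD\|^2+\gamma\varphi(\cS)+\langle w,|\cG|\rangle+\frac\delta2\sum_{j=1}^N\|\sR_j\cL-X_j\cdot\cG_j\|^2
\end{equation}
over $\cZ=(\cS,X,\cG,\cL)$, where $\gamma,\delta>0$ and
\begin{itemize}
\item $\varphi(\cS)=\|\cS\|_{2,p}^p$, $0<p<1$, is the sum of $\|s\|^p$ over the mode-1 fibers $s$ of $\cS$;
\item $\sR=(\sR_1,\dots,\sR_N)$ is a linear operator that extracts blocks of size $m_1\times m_2\times m_3$;
\item $X_j\cdot\cG_j=\cG_j\times_1X_{j1}\times_2X_{j2}\times_3X_{j3}$, with core $\cG_j\in\R^{n_1\times n_2\times n_3}$ and factors $X_{ji}\in\R^{m_i\times n_i}$ subject to $X_{ji}^\top X_{ji}=I$;
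\item $w$ assigns a positive weight to each core entry. In \cite{LYLC}, $w$ is constant on each core.
\end{itemize}
They solve \eqref{model} by a proximal block coordinate descent (P-BCD) algorithm. Their main theorem says that every accumulation point of the iterates is a first-order stationary point. Liu and Yu \cite{LY} obtained a result of the same type for a plug-and-play variant.

The strongest general results that apply to P-BCD come from the Kurdyka--\L ojasiewicz (KL) inequality. The arguments of Attouch et al.\ \cite{ABRS,ABS} and Xu and Yin \cite{XY} give convergence of the whole sequence at a rate $O(k^{-\varepsilon})$; see Bento et al.\ \cite{BMMS} for recent refinements. Related length and complexity estimates are due to Kurdyka \cite{Kur}, Josz \cite{Josz}, and Lewis and Tian \cite{LT}. The resulting number of iterations for accuracy $\eta$ is $O(\eta^{-1/\varepsilon})$, where $\varepsilon>0$ is determined by a KL exponent. Calculus rules for this exponent were given by Li and Pong \cite{LP} and by Josz and Ouyang \cite{JO}. For model \eqref{model}, however, we will see that $\varepsilon$ can be arbitrarily small, even on open sets of data.

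Better rates are known for several generic problems. Drusvyatskiy, Ioffe, and Lewis \cite{DIL} proved that a semialgebraic problem becomes nondegenerate after a generic linear perturbation of all its variables. Noise in $\cD$ is not such a perturbation, since it acts only on $\cL+\cS$. Hu and Ye \cite{HY1,HY2} proved generic linear convergence for orthogonal tensor approximation and for certain smooth least squares problems, by showing that critical points avoid the singularities of the model. Their results do not cover the nonsmooth penalties in \eqref{model}, and we will see that degenerate stationary points of \eqref{model} persist under perturbation of the data.

Our approach allows degenerate points and shows that, for generic data, the image converges quickly in spite of them. The contributions are the following.
\begin{itemize}
\item For $\cD$ outside a closed null set, the stationary points give only finitely many pairs $(\cL,\cS)$. The distance from $(\cL^k,\cS^k)$ to these pairs is at most $C\|\cZ^k-\cZ^{k-1}\|$, and it exceeds $\eta$ for at most $C\eta^{-1/(1+\varepsilon)}=o(1/\eta)$ indices $k$ (Theorem~\ref{thm:main}). The bound is uniform over bounded sets of starting points. The model and the algorithm are those of \cite{LYLC}, and nothing is assumed about the limit.
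\item The exponent $1$ cannot be lowered, even for $\sR=\mathrm{Id}$ (Theorem~\ref{thm:sharp}), and the null set cannot be removed (Proposition~\ref{prop:null}).
\item With generic entrywise weights, P-BCD converges linearly from every starting point if the blocks do not overlap. For overlapping local blocks, it does so whenever its limit is a local minimizer (Theorem~\ref{thm:linear}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and collects facts on definable sets, and section~\ref{sec:alg} recalls the algorithm. The upper bound is proved in section~\ref{sec:conv} and the lower bounds in section~\ref{sec:sharp}. Section~\ref{sec:app} treats the extraction operators used for HSIs, and section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. All points $\cZ$ satisfy the orthogonal constraints. We write $\cY=X\cdot\cG$ for the stack of the tensors $\cY_j=X_j\cdot\cG_j$, and $X^\top\cdot{}$ for multiplication by the transposed factors. Note that $\|\cY_j\|=\|\cG_j\|$. Let $P_{ji}$ be the mode-$i$ unfolding of $\sR_j\cL$, and let $Q_{ji}$ be that of $\cG_j$ multiplied by its other two factors.

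The limiting subdifferential $\partial\Phi(\cZ)$, with the constraints included, consists of all $e$ such that
\begin{equation}\label{subdiff}
\begin{aligned}
e_{\cS}&\in\cL+\cS-\cD+\gamma\partial\varphi(\cS),&
e_{X_{ji}}&\in-\delta P_{ji}Q_{ji}^\top+\{X_{ji}B:B=B^\top\},\\
e_{\cG}&\in\delta(\cG-X^\top\cdot\sR\cL)+\partial\langle w,|\cdot|\rangle(\cG),&
e_{\cL}&=\cL+\cS-\cD+\delta\sR^\top(\sR\cL-\cY).
\end{aligned}
\end{equation}
Here $\partial\varphi$ equals $p\|s\|^{p-2}s$ on a nonzero fiber $s$ and $\R^{I_1}$ on a zero fiber. The graph of $\partial\Phi$ is closed, so the residual
\[
r(\cZ):=\dist(0,\partial\Phi(\cZ))
\]
is lower semicontinuous. A point is \emph{stationary} if $r(\cZ)=0$. This agrees with the definition in \cite{LYLC}.

A \emph{stratum} is the set of points with prescribed zero fibers of $\cS$ and prescribed signs ($+$, $-$, or $0$) of the entries of $\cG$. There are finitely many strata. Each is a manifold on which $\Phi$ is smooth. The sublevel sets of $\Phi$ are compact.

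\subsection{Definable sets}

``Definable'' refers to the real field expanded by all real power functions. This structure is o-minimal and polynomially bounded \cite{Mil}. For every real $p\in(0,1)$, the objects $\Phi$, $\partial\Phi$, and $r$ are definable jointly in $(\cZ,\cD,w)$. We use the following standard facts \cite{DM}.
\begin{enumerate}
\item[(D1)] Sets described by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection.
\item[(D2)] A definable set has an interior point or has null closure. A definable map on an open set is $C^2$ outside a closed definable null set.
\item[(D3)] A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to finitely many points. The number of intervals is bounded in definable families.
\item[(D4)] If $u$ is definable and $u(t)\to0$ as $t\downarrow0$, then $u(t)=O(t^a)$ for some $a>0$.
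\end{enumerate}
By Fubini's theorem, a definable null set of pairs $(\pi,t)$, $t\in\R$, has a finite fiber over almost every $\pi$.

The next lemma is a form of the estimate behind Verdier stratifications; compare \cite{Loi}.

\begin{lemma}\label{lem:deriv}
Let $U$ be a bounded open box and let $u:U\times(0,1)\to\R$ be definable. If $u(\pi,t)=O(1)$ as $t\downarrow0$ for each $\pi$, then $\nabla_\pi u(\pi,t)=O(1)$ as $t\downarrow0$ for almost every $\pi$.
\end{lemma}

\begin{proof}
Replacing $u$ by $u/\sqrt{1+u^2}$, we may assume $|u|\le1$. Applying (D3) on lines parallel to the $i$th axis gives $\int_U|\partial_iu(\pi,t)|\,d\pi\le C$ for all $t$. For almost every $\pi$, the derivative exists for all small $t$ by (D2), and its absolute value has a limit in $[0,\infty]$ by (D3). By Fatou's lemma, this limit is finite almost everywhere.
\end{proof}

\section{Proximal Block Coordinate Descent Algorithm}\label{sec:alg}

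Fix $\alpha_\cS,\alpha_X,\alpha_\cG>0$. The P-BCD algorithm of \cite{LYLC} computes $\cZ^k$ from $\cZ^{k-1}$ by the following exact minimizations. In each, the other blocks keep their latest values.
\begin{enumerate}
\item Minimize $\Phi+\frac{\alpha_\cS}2\|\cS-\cS^{k-1}\|^2$ over $\cS$.
\item For $i=1,2,3$ in turn, minimize $\Phi+\frac{\alpha_X}2\sum_j\|X_{ji}-X_{ji}^{k-1}\|^2$ over the mode-$i$ factors. Equivalently, $X_{ji}^k$ maximizes $\langle\,\cdot\,,\alpha_XX_{ji}^{k-1}+\delta P_{ji}Q_{ji}^\top\rangle$ on the Stiefel manifold.
\item Minimize $\Phi+\frac{\alpha_\cG}2\|\cG-\cG^{k-1}\|^2$ over $\cG$. This is a soft thresholding.
\item Minimize $\Phi$ over $\cL$.
\end{enumerate}
Ties are broken arbitrarily. We call any resulting sequence a \emph{run}, and we put $\Phi_k=\Phi(\cZ^k)$ and $d_k=\|\cZ^k-\cZ^{k-1}\|$.

The two inequalities in the next lemma are the usual hypotheses of the KL theory \cite{ABS}. The bound on the fibers is of the type introduced in \cite{CXY}.

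\begin{lemma}\label{lem:basic}
Let $\alpha=\min\{\alpha_\cS,\alpha_X,\alpha_\cG,1\}$. For each $M$ there is $C$ such that every run with $\Phi_0\le M$ satisfies
\begin{equation}\label{basic}
\Phi_{k-1}-\Phi_k\ge\frac\alpha2d_k^2,\qquad r(\cZ^k)\le Cd_k\qquad(k\ge1).
\end{equation}
For $k\ge1$, each nonzero fiber of $\cS^k$ has norm at least $\beta:=[\gamma p(1-p)/(1+\alpha_\cS)]^{1/(2-p)}$.
\end{lemma}

\begin{proof}
For the first inequality, compare each minimizer in steps 1--3 with the previous block, and use that $\Phi$ is $1$-strongly convex in $\cL$. The run therefore stays in the compact set $\{\Phi\le M\}$. The optimality condition of each step is the corresponding relation in \eqref{subdiff} with left side zero, up to the proximal term and the use of older values of the later blocks. Both discrepancies are $O(d_k)$, which gives the second inequality. Finally, the second-order condition of step 1 along a nonzero fiber $s$ reads $\gamma p(p-1)\|s\|^{p-2}+1+\alpha_\cS\ge0$.
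\end{proof}

\section{Convergence Analysis of the P-BCD Algorithm}\label{sec:conv}

We regard $\Phi=\Phi_\pi$ as a family indexed by a parameter $\pi$. In the main case, $\pi=\cD$ and $w$ is fixed. For section~\ref{sec:app} we also allow $\pi=(\cD,w)$. The derivative in the parameter is, respectively,
\[
\nabla_\pi\Phi(\cZ)=\cD-\cL-\cS\qquad\text{or}\qquad\nabla_\pi\Phi(\cZ)=(\cD-\cL-\cS,\ |\cG|).
\]

First, we record a chain rule. It is an instance of the projection formula of \cite{BDLS}.

\begin{lemma}\label{lem:chain}
\textup{(i)} Let $(\pi,\cZ,e)$ be a definable map on an open set, with $e\in\partial\Phi_\pi(\cZ)$ everywhere. Outside a definable null set,
\[
d[\Phi_\pi(\cZ)]=\langle e,d\cZ\rangle+\langle\nabla_\pi\Phi(\cZ),d\pi\rangle .
\]
\textup{(ii)} For every $\pi$, the set $\Upsilon(\pi)$ of values of $\Phi_\pi$ at stationary points is finite and nonempty.

\noindent\textup{(iii)} Fix $\pi$, and let $\cZ(t)$, $0<t<1$, be a bounded definable curve with $r(\cZ(t))\le t$. Then $\bar\cZ=\lim_{t\downarrow0}\cZ(t)$ exists and is stationary, and $|\Phi(\cZ(t))-\Phi(\bar\cZ)|\le t\|\cZ(t)-\bar\cZ\|_1$ for small $t$.
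\end{lemma}

\begin{proof}
(i) By (D2), outside a definable null set the map is $C^1$ and $\cZ$ stays locally in one stratum. A tangent vector to the stratum vanishes on the zero fibers and zero core entries, and it is orthogonal to the matrices $X_{ji}B$ in \eqref{subdiff}. Hence its inner product with $e$ is the derivative of $\Phi_\pi$ along it.

(ii) A minimizer exists, so $\Upsilon(\pi)\ne\emptyset$. If $\Upsilon(\pi)$ were infinite, it would contain an interval. Selecting stationary points with $\Phi(\cZ(v))=v$ on this interval and applying (i) with $e=0$ would give $1=0$.

(iii) The limit exists by (D3) and is stationary by lower semicontinuity of $r$. By (i), the difference of values is at most $\int_0^ts\|\cZ'(s)\|_1\,ds$. Each coordinate of $\cZ(s)$ is monotone for small $s$, which gives the bound.
\end{proof}

Second, we count the long steps of a run, for arbitrary data. Part (ii) of the next theorem is the conclusion of the KL theory \cite{ABRS,ABS}, and part (i) is a uniform version in the spirit of \cite{Kur,Josz}.

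\begin{theorem}\label{thm:all}
Fix $\cD$ and $M\ge\min\Phi$. There are $\varepsilon,C>0$ such that the following hold for every run with $\Phi_0\le M$.
\begin{enumerate}
\item[\textup{(i)}] $\#\{k\ge1:d_k>\eta\}\le C\eta^{-1/(1+\varepsilon)}$ for all $\eta>0$.
\item[\textup{(ii)}] The run converges to a stationary point $\cZ^\infty$, and $\cS^k$ eventually has the same zero fibers as $\cS^\infty$. Moreover, $\Phi_k-\Phi(\cZ^\infty)=O(k^{-1-2\varepsilon})$ and $\sum_{i>k}d_i=O(k^{-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Select definably a maximizer $\cZ(t)$ of $\dist(\Phi(\cZ),\Upsilon)$ on the compact set $\{\Phi\le M,\ r\le t\}$. Lemma~\ref{lem:chain}(iii) and (D4) give $a\in(0,1)$ such that
\begin{equation}\label{KL}
\dist(\Phi(\cZ),\Upsilon)\le Cr(\cZ)^{1+a}\qquad\text{whenever }\Phi(\cZ)\le M .
\end{equation}
Consider the indices with $\eta<d_k\le2\eta$. There are none unless $\eta\le\sqrt{2M/\alpha}$. By \eqref{basic} and \eqref{KL}, their values $\Phi_k$ are at least $\alpha\eta^2/2$ apart and lie within $C\eta^{1+a}$ of the finite set $\Upsilon$. So there are at most $C\eta^{a-1}$ of them. Summing over $\eta,2\eta,4\eta,\dots$ proves (i) with $\varepsilon=a/(1-a)$.

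(ii) By (i), $\sum d_k<\infty$, so the run converges. Lemma~\ref{lem:basic} gives stationarity and the claim on the fibers. By (i) again, some $i\in(k/2,k]$ has $d_i\le Ck^{-1-\varepsilon}$. For large $k$, the point of $\Upsilon$ nearest to $\Phi_i$ is $\Phi(\cZ^\infty)$. Hence
\[
\Phi_k-\Phi(\cZ^\infty)\le\Phi_i-\Phi(\cZ^\infty)\le Cd_i^{1+a}\le Ck^{-1-2\varepsilon}.
\]
The Cauchy--Schwarz inequality and \eqref{basic} now give $\sum_{k<i\le2k}d_i\le Ck^{-\varepsilon}$. Sum this over $k,2k,4k,\dots$.
\end{proof}

Third, we prove a Lipschitz error bound for $\nabla_\pi\Phi$. Differentiating a family of curves with respect to the parameter is an idea from the theory of Thom's strict condition $(w_f)$ \cite{KP,Loi}.

\begin{proposition}\label{prop:generic}
Let $\Lambda(\pi)=\{\nabla_\pi\Phi(\cZ):\cZ\text{ is stationary for }\Phi_\pi\}$. For $\pi$ outside a closed null set $\mathbb E$, the set $\Lambda(\pi)$ is finite, and for each $M$ there is $C$ such that
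\begin{equation}\label{EB}
\dist\big(\nabla_\pi\Phi(\cZ),\Lambda(\pi)\big)\le Cr(\cZ)\qquad\text{whenever }\|\cZ\|\le M .
\end{equation}
\end{proposition}

\begin{proof}
The set of $\pi$ for which the conclusion fails is definable. By (D2), it suffices to show that it is null.

The sets $\Upsilon(\pi)$ are finite and form a definable family, so their sizes are bounded. Near almost every $\pi$ they consist of $C^1$ functions $v_1(\pi)<\dots<v_n(\pi)$. Suppose that $\Lambda(\pi)\not\subset\{\nabla v_1(\pi),\dots,\nabla v_n(\pi)\}$ on an open set, and select a stationary point $\cZ(\pi)$ that witnesses this. On a smaller open set, $\Phi_\pi(\cZ(\pi))=v_i(\pi)$ for one $i$. Then Lemma~\ref{lem:chain}(i) gives $\nabla_\pi\Phi(\cZ(\pi))=\nabla v_i(\pi)$ almost everywhere, a contradiction. Thus $\Lambda(\pi)$ is finite for almost every $\pi$.

Next, fix an integer $M$ and suppose that no constant works in \eqref{EB} for all $\pi$ in an open box $U$. The left side of \eqref{EB} is bounded and vanishes where $r=0$. So for $\pi\in U$ the compact sets $\{\|\cZ\|\le M,\ r\le t\}$, $t>0$, are nonempty, and the maximum $\omega(\pi,t)$ of the left side over them is not $O(t)$ as $t\downarrow0$. Select definably a maximizer $\cZ(\pi,t)$ and $e(\pi,t)\in\partial\Phi_\pi(\cZ(\pi,t))$ with $\|e(\pi,t)\|\le t$. Put
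\[
\bar\cZ(\pi)=\lim_{t\downarrow0}\cZ(\pi,t),\qquad g(\pi,t)=\Phi_\pi(\cZ(\pi,t))-\Phi_\pi(\bar\cZ(\pi)).
\]
By Lemma~\ref{lem:chain}(iii), $\bar\cZ(\pi)$ is stationary and $g/t=O(1)$. Apply Lemma~\ref{lem:deriv} to $g/t$ and to the coordinates of $\cZ$. For almost every $\pi$, we get $\nabla_\pi g=O(t)$ and $D_\pi\cZ=O(1)$. On the other hand, Lemma~\ref{lem:chain}(i) gives, for almost every $\pi$ and all small $t$,
\[
\nabla_\pi\Phi(\cZ(\pi,t))-\nabla_\pi\Phi(\bar\cZ(\pi))=\nabla_\pi g(\pi,t)-D_\pi\cZ(\pi,t)^\top e(\pi,t).
\]
Hence $\omega(\pi,t)=O(t)$, a contradiction. Taking the union over $M$ completes the proof.
\end{proof}

Proposition~\ref{prop:generic} controls only the sum $\cL+\cS$. The assumption $p<1$ lets us separate the two terms.

\begin{corollary}\label{cor:EB}
Let $\pi\notin\mathbb E$. The set $\mathbb F$ of pairs $(\cL,\cS)$ that occur at stationary points is finite. If $\bar\cZ$ is stationary, then
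\[
\|\cL-\bar\cL\|+\|\cS-\bar\cS\|\le Cr(\cZ)
\]
for all $\cZ$ near $\bar\cZ$ such that $\cS$ and $\bar\cS$ have the same zero fibers. If $\pi=(\cD,w)$, then also $\|\cG-\bar\cG\|\le Cr(\cZ)$.
\end{corollary}

\begin{proof}
Let $e\in\partial\Phi(\cZ)$ have norm $r(\cZ)$. For a nonzero fiber $s$, the vector $\gamma p\|s\|^{p-2}s$ is the corresponding fiber of $\cD-\cL-\cS+e_\cS$. Since $p\ne1$, the map $s\mapsto\|s\|^{p-2}s$ is a diffeomorphism of $\R^{I_1}\setminus\{0\}$. A stationary pair is therefore determined by $\cD-\cL-\cS$ and the set of zero fibers, so $\mathbb F$ is finite.

For $\cZ$ near $\bar\cZ$, the point of $\Lambda(\pi)$ nearest to $\nabla_\pi\Phi(\cZ)$ is $\nabla_\pi\Phi(\bar\cZ)$. Hence $\|\cL+\cS-\bar\cL-\bar\cS\|\le Cr(\cZ)$ by \eqref{EB}. Inverting the diffeomorphism bounds $\cS-\bar\cS$, and then $\cL-\bar\cL$. For the last claim, note that $\|\cG-\bar\cG\|=\big\||\cG|-|\bar\cG|\big\|$ near $\bar\cG$.
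\end{proof}

Lastly, we obtain the main theorem. For a run with limit $\cZ^\infty$, define the restoration error
\[
E_k=\|(\cL^k,\cS^k)-(\cL^\infty,\cS^\infty)\| .
\]

\begin{theorem}\label{thm:main}
Fix the sizes, $\sR$, $p$, $\gamma$, $\delta$, and $w$. There is a closed null set $\mathbb E$ with the following property. Let $\cD\notin\mathbb E$, $\alpha_\cS,\alpha_X,\alpha_\cG>0$, and $M\ge\min\Phi$. Then the set $\mathbb F$ of stationary pairs is finite, and there are $\varepsilon,C>0$ such that every run with $\Phi_0\le M$ converges to a stationary point and satisfies:
\begin{enumerate}
\item[\textup{(i)}] $\dist((\cL^k,\cS^k),\mathbb F)\le Cd_k$ for all $k\ge1$;
\item[\textup{(ii)}] $\#\{k\ge1:\dist((\cL^k,\cS^k),\mathbb F)>\eta\}\le C\eta^{-1/(1+\varepsilon)}$ for all $\eta>0$;
\item[\textup{(iii)}] $\sum_kE_k<\infty$, and
\[
\frac1k\sum_{i=k+1}^{2k}E_i=O(k^{-1-\varepsilon}),\qquad E_k=O(k^{-1/2-\varepsilon}).
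\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi=\cD$ in Proposition~\ref{prop:generic}. For $k\ge1$, the iterates lie in the compact set $\mathbb B$ of points with $\Phi\le M$ whose nonzero fibers have norm at least $\beta$. The set of zero fibers is locally constant on $\mathbb B$. So the inequality $\dist((\cL,\cS),\mathbb F)\le Cr(\cZ)$ holds in $\mathbb B$ near each stationary point, by Corollary~\ref{cor:EB}. It holds near every other point because $r$ is bounded away from zero there. By compactness it holds on $\mathbb B$, and \eqref{basic} gives (i).

Theorem~\ref{thm:all}(i) then gives (ii). Since $\mathbb F$ is finite, (i) reads $E_k\le Cd_k$ for large $k$. Thus (iii) follows from Theorem~\ref{thm:all}(ii) and $d_k^2\le\frac2\alpha(\Phi_{k-1}-\Phi(\cZ^\infty))$.
\end{proof}

In particular, the stopping test $d_k\le\eta$ is met within $o(1/\eta)$ iterations, and the pair it returns is within $C\eta$ of a stationary pair. The constants depend on the instance, but the bounding exponent $1$ does not.

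\section{Sharpness of the Convergence Rate}\label{sec:sharp}

In this section $N=1$, $\sR=\mathrm{Id}$, and $w>0$ is a scalar, as in \cite{LYLC}. The parameters $p,\delta,w,\alpha_\cS,\alpha_X,\alpha_\cG$ are arbitrary. Put $\kappa=\delta/(1+\delta)$ and $\lambda=w/\kappa$. Consider the stratum on which $\cS=0$ and $\operatorname{sign}\cG=\cU$, and let $\Pi$ be the coordinate projection onto the support of $\cU$. Completing squares gives, on this stratum,
\begin{equation}\label{squares}
\Phi=\frac\kappa2\|\cD\|^2-\kappa f_0(X)+\frac\kappa2\big\|\cG-\Pi(X^\top\cdot\cD-\lambda\cU)\big\|^2+\frac{1+\delta}2\Big\|\cL-\frac{\cD+\delta\cY}{1+\delta}\Big\|^2,
\end{equation}
where $f_0(X)=\frac12\|\Pi(X^\top\cdot\cD-\lambda\cU)\|^2$.

\subsection{A criterion for slow convergence}

Let $\bar z$ be a critical point of a smooth function $f$, and let $l\ge3$. A \emph{valley of order $l$} is a submanifold through $\bar z$ with tangent space $\ker\nabla^2f(\bar z)$ and coordinates $(u,\tau)$ centered at $\bar z$, $\tau\in\R$, on which
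\[
\nabla f=O(|\tau|^{l-1}),\qquad f-f(\bar z)=\tau^lb(u,\tau),\qquad b\text{ smooth},\ b(0)\ne0 .
\]
Here $\nabla f$ is the full gradient. Having such a valley is unaffected by multiplying $f$ by a nonzero constant.

It is also unaffected by adding or removing a nondegenerate quadratic form $Q(y)$ in separate variables. For addition, set $y=0$. For removal, note that $y=O(|\tau|^{l-1})$ on a valley of $f(z)+Q(y)$, so that $Q(y)=O(|\tau|^{2l-2})$. The projection $(z,y)\mapsto z$ then maps it locally onto a valley of $f$.

Call a stationary point $\bar\cZ$ \emph{regular} if
\begin{itemize}
\item $\bar\cS=0$ and $\|\cD-\bar\cL\|<\beta$;
\item the symmetric matrices $\alpha_XI+\delta\bar X_i^\top\bar P_i\bar Q_i^\top$, $i=1,2,3$, are positive definite;
\item $\delta|\bar X^\top\cdot\bar\cL|<w$ at each zero entry of $\bar\cG$.
\end{itemize}
Note that $\beta\to\infty$ as $\gamma\to\infty$.

\begin{lemma}\label{lem:slow}
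Let $\bar\cZ$ be regular. Suppose that the restriction of $\Phi$ to its stratum has a valley of order $l$ at $\bar\cZ$, with $l$ odd or $b(0)>0$. Then there is a run in this stratum, arbitrarily close to $\bar\cZ$, such that
\[
\|\cZ^k-\cZ^\infty\|\ge ck^{-1/(l-2)},\qquad E_{k-1}+E_k\ge ck^{-l/(l-2)}\qquad(k\ge2).
\]
\end{lemma}

\begin{proof}
We first describe one iteration from a point of the stratum near $\bar\cZ$. A nonzero fiber produced by step 1 would have norm at least $\beta$ and at most $\|\cD-\cL\|$, so $\cS$ stays zero. Soft thresholding keeps the sign pattern of $\cG$. By regularity, at $\bar\cZ$ each subproblem has the corresponding block of $\bar\cZ$ as its unique minimizer, with positive definite Hessian along the stratum.

Take product coordinates $z$ on the stratum, centered at $\bar\cZ$. The next iterate $z^+$ solves a smooth system $\Gamma(z,z^+)=0$, where $\Gamma(z,z)=\nabla\Phi(z)$ and $\partial\Gamma/\partial z^+$ is block triangular and invertible. Hence
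\begin{equation}\label{step}
z^+-z=-A(z)\nabla\Phi(z),
\end{equation}
with $A(z)$ smooth and invertible.

Let $H=\nabla^2\Phi(0)$ and $J=I-A(0)H$, so that $\ker(J-I)=\ker H$. Linearizing the first inequality of \eqref{basic} gives
\[
z^*Hz-(Jz)^*H(Jz)\ge c\|Jz-z\|^2
\]
for all complex $z$. The left side vanishes if $Jz=\mu z$ with $|\mu|=1$, and also if $Jz-z\in\ker H$. Thus $1$ is the only eigenvalue of $J$ on the unit circle, and it is semisimple.

Choose coordinates $(x,y)$, with $x=(u,\tau)$, in which the valley is $\{y=0\}$ and $J=\operatorname{diag}(I,J_1)$. Then $J_1$ has no eigenvalue of modulus one. By \eqref{step}, as $z\to0$,
\begin{align*}
x^+-x&=O(|\tau|^{l-1})+o(1)\|y\|,\\
y^+-y&=(J_1-I)y+O(|\tau|^{l-1})+o(1)\|y\| .
\end{align*}
By the center manifold theorem \cite{HPS}, there is a Lipschitz graph $y=g(x)$ through $0$ that is locally invariant under $z\mapsto z^+$. This does not require $J$ to be invertible, since the construction through two-sided orbits of slow exponential growth inverts only its center and unstable parts. On the graph, $\|y^+-y\|\le C\|x^+-x\|$. The two displayed relations then force $y=O(|\tau|^{l-1})$.

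Replacing $\tau$ by $-\tau$ if necessary, assume $b(0)>0$. On the part of the graph where $\tau>0$, we have $\partial_\tau\Phi=(lb(0)+o(1))\tau^{l-1}$, and so
\[
\rho:=\Phi-\Phi(\bar\cZ)\asymp\tau^l,\qquad\|z^+-z\|\asymp\|\nabla\Phi\|\asymp\tau^{l-1}.
\]
Start on the graph at $u=0$ and a small $\tau_0>0$. While the run is near $0$, we have $\tau_{k+1}\ge\tau_k-C\tau_k^{l-1}>0$. Also, by \eqref{basic} and concavity,
\[
d_{k+1}\le C\frac{\rho_k-\rho_{k+1}}{\rho_k^{1-1/l}}\le C\big(\rho_k^{1/l}-\rho_{k+1}^{1/l}\big).
\]
So the run has length $O(\tau_0)$ and stays near $0$. Its steps tend to zero, hence $\tau_k\to0$ and $\Phi(\cZ^\infty)=\Phi(\bar\cZ)$. From $\tau_{k+1}^{2-l}\le\tau_k^{2-l}+C$ we get $\tau_k\ge ck^{-1/(l-2)}$. This proves the first claim and gives $\rho_k\ge ck^{-l/(l-2)}$.

For the second claim, pair the optimality condition of step 3 with $\cG^k$:
\[
w\|\cG^k\|_1\le\delta\langle\cL^{k-1}-\cY^k,\cY^k\rangle+\alpha_\cG\big(\|\cY^{k-1}\|-\|\cY^k\|\big)\|\cY^k\| .
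\]
Equality holds in the limit, by stationarity. Moreover, $\delta\cY^k=(1+\delta)\cL^k-\cD$ for $k\ge1$. Thus, for $k\ge2$, $\Phi_k$ is bounded above by a locally Lipschitz function of $(\cL^{k-1},\cL^k)$ whose value at $(\cL^\infty,\cL^\infty)$ is $\Phi(\cZ^\infty)$. Therefore $\rho_k\le C(E_{k-1}+E_k)$.
\end{proof}

\subsection{Construction of a sign tensor}

To obtain valleys that persist under perturbation of $\cD$, we place the degeneracy in the sign pattern of the core. We first construct a group orbit that has contact of order $l$ with a circle. We then realize the group as symmetries of a sign tensor.

Fix an odd $l\ge3$ and let $q=2^l$. In $\R^q=(\R^2)^{\otimes l}$, put $v_0=(1,0)^{\otimes l}$ and $v_1=(0,1)^{\otimes l}$. Let $R_i$ be the rotation by $\pi/2$ in the $i$th factor. The group
\[
\mathsf H=\{(h_0,\dots,h_l)\in SO(q)^{l+1}:h_0v_0=v_0,\ h_lv_1=v_1\}
\]
acts orthogonally on $V=(\R^{q\times q})^l$ by $T_i\mapsto h_iT_ih_{i-1}^\top$. It preserves the polynomial $\chi(T)=v_1^\top T_l\cdots T_1v_0$. Let
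\[
b_1=(I,\dots,I),\qquad b_2=(R_1,\dots,R_l),\qquad o(\tau)=b_1\cos\tau+b_2\sin\tau .
\]
Then $\chi(o(\tau))=\sin^l\tau$. We claim that there is a smooth curve $h(\tau)$ in $\mathsf H$, starting at the identity, such that
\begin{equation}\label{contact}
o(\tau)=h(\tau)b_1+O(|\tau|^l).
\end{equation}
Indeed, write $o(\tau)=(T_1,\dots,T_l)$. The spaces $\so(v_1^\perp)$, $\R(v_1v_0^\top-v_0v_1^\top)$, and $\so(v_0^\perp)$ span $\so(q)$. So we can write $T_l\cdots T_1=h_lWh_0^\top$ smoothly in $\tau$, with all factors equal to $I$ at $\tau=0$. Here $h_0v_0=v_0$, $h_lv_1=v_1$, and $W$ is a rotation in the plane of $v_0$ and $v_1$. Since $v_1^\top Wv_0=\sin^l\tau$, we have $W=I+O(|\tau|^l)$. Put $h_i=T_i\cdots T_1h_0$ for $0<i<l$. Then $T_i=h_ih_{i-1}^\top$ for $i<l$ and $T_l=h_lWh_{l-1}^\top$, which proves \eqref{contact}.

Rescale the inner product of $V$ so that $\|b_1\|^2=\|b_2\|^2=2$, and extend $b_1,b_2$ to a rational orthogonal basis. Embed $V$ isometrically in some $\R^m$ as follows. Send $b_1$ to $e_1-e_2$ and $b_2$ to $e_3-e_4$. Send a further basis vector of squared length $2i/j$ to a vector with $ij$ entries $1/j$ and $ij$ entries $-1/j$, on new coordinates. Leave the last coordinate unused. Then $V^\perp$ contains $e_1+e_2$, $e_3+e_4$, $e_m$, and the all-ones vector $\mathbf 1$.

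Let $\mathsf H$ act trivially on $V^\perp$, and let $\fh\subset\so(m)$ be the Lie algebra of this action. It is semisimple and has a rational basis. The $\fh$-module $V$ is a sum of $l+2$ pairwise nonisomorphic absolutely irreducible modules: one for each of $T_2,\dots,T_{l-1}$, and two for each of $T_1$ and $T_l$.

We identify $\R^4$ with the span of $e_1,\dots,e_4$ and put $\iota x=x\otimes e_m\otimes e_1$ for $x\in\R^m$. For tensors of size $m\times m\times m'$, let $\mathsf K=O(m)\times O(m)\times O(m')$, with Lie algebra $\fk$.

\begin{lemma}\label{lem:sign}
For some $m'$ there is $\cU\in\{0,\pm1\}^{m\times m\times m'}$, whose zeros are exactly the four positions of $\iota\R^4$, such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] There is a smooth homomorphism $h\mapsto\hat h$ from $\mathsf H$ to $\mathsf K$ with $\hat h\cdot(\cU+\iota x)=\cU+\iota(hx)$ for all $x\in\R^m$.
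\item[\textup{(ii)}] There is $C$ such that, for all small $x\in\R^4$, all $y\in\R^4$, and all $\xi\in\fk$,
\[
\min_{\zeta\in\fh}\|\zeta x+y\|\le C\|\xi\cdot(\cU+\iota x)+\iota y\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{K_\nu\}$ be the union of rational orthogonal bases of $\fh$ and $\so(V^\perp)$. Put $c_\nu=1$ on the first basis, and let $c_\nu$ take the distinct values $2,3,\dots$ on the second. The $m^2\times m^2$ matrix
\[
B=\sum_\nu c_\nu\|K_\nu\|^{-2}K_\nu\otimes K_\nu
\]
is rational and symmetric, has zero diagonal, and commutes with $h\otimes h$ for $h\in\mathsf H$. For $\xi_1,\xi_2\in\so(m)$, write $\xi'=\xi_1\otimes I+I\otimes\xi_2$. We claim that
\begin{equation}\label{stab}
[\xi',B]=0\quad\Longrightarrow\quad\xi_1,\xi_2\in\fh .
\end{equation}
Let $\mathscr B$ be the symmetric operator on $\so(m)$ with eigenvalue $c_\nu$ on $K_\nu$ and zero on the orthogonal complement of these matrices. The hypothesis says $(\ad\xi_1)\mathscr B=\mathscr B\ad\xi_2$. Together with its transpose, this shows that each $\ad\xi_i$ commutes with $\mathscr B^2$. So $\ad\xi_i$ preserves $\fh$ and, being skew, annihilates the one-dimensional eigenspaces that span $\so(V^\perp)$. Since $\dim V^\perp\ge3$, it follows that $\xi_i$ vanishes on $V^\perp$. Derivations of $\fh$ are inner, so $\xi_i$ differs from an element of $\fh$ by a skew operator on $V$ that commutes with $\fh$. By Schur's lemma this operator is scalar on each irreducible summand, hence zero. This proves \eqref{stab}.

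Give each $s\in\{\pm1\}^{m^2}$ the weight $2^{-m^2}(1+\frac t2s^\top Bs)$, with $t>0$ small and rational. The weights are positive, and the weighted sum of the matrices $ss^\top$ is $I+tB$. Clearing denominators and repeating columns, we get a $\pm1$ matrix $U_0$ with
\[
B_0:=U_0U_0^\top=c_0(I+tB)\succ0 .
\]
Let the first frontal slice of $\cU$ be $U_1=\mathbf 1\mathbf 1^\top-(e_1+\dots+e_4)e_m^\top$. Let the other slices, vectorized, be the columns of $U_0$.

(i) The matrix $O=U_0^\top B_0^{-1/2}$ has orthonormal columns. Define
\[
\hat h=\big(h,\ h,\ \operatorname{diag}(1,\ O(h\otimes h)O^\top+I-OO^\top)\big).
\]
Since $h\otimes h$ commutes with $B_0$, the element $\hat h$ fixes the slices coming from $U_0$. It sends the first slice $U_1+xe_m^\top$ to $U_1+hxe_m^\top$.

(ii) Let $\cV=\xi\cdot(\cU+\iota x)+\iota y$, and let $a$ be the vectorization of $U_1+xe_m^\top$. Consider the map that sends a tensor to the sum of the outer squares of its vectorized slices. Its value at $\cU+\iota x$ is $B_0+aa^\top$, and it is invariant under $O(m')$. Its derivative in the direction $\cV$ is therefore
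\[
c_0t[\xi',B]+ga^\top+ag^\top,\qquad g=\xi'a+y\otimes e_m ,
\]
and this matrix has norm $O(\|\cV\|)$.

The linear map $(Z,g)\mapsto Z+ga^\top+ag^\top$ is injective on $(\so(m)\otimes\so(m))\times\R^{m^2}$. Indeed, the quadratic form of $Z$ vanishes on all vectors $u\otimes v$. So a pair in the kernel has $\langle g,u\otimes v\rangle\langle a,u\otimes v\rangle\equiv0$, which forces $g=0$ and then $Z=0$. The injectivity is uniform for small $x$. Hence $\|[\xi',B]\|+\|g\|\le C\|\cV\|$.

By \eqref{stab}, there are $\zeta_1,\zeta_2\in\fh$ with $\|\xi_i-\zeta_i\|\le C\|\cV\|$. Since $\fh$ annihilates $V^\perp$, we obtain $g=(\zeta_1x+y)\otimes e_m+O(\|\cV\|)$. This proves (ii).
\end{proof}

\subsection{Slow convergence on an open set of data}

\begin{theorem}\label{thm:sharp}
Let $l\ge3$ be odd. There are sizes $I_i=m_i=n_i$, a nonempty open set of tensors $\cD$, and $\gamma_0$ such that, for each such $\cD$ and each $\gamma\ge\gamma_0$, some run satisfies
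\[
\|\cZ^k-\cZ^\infty\|\ge ck^{-1/(l-2)},\qquad E_{k-1}+E_k\ge ck^{-1-2/(l-2)}\qquad(k\ge2).
\]
In particular, $\#\{k:E_k>\eta\}\ge c\eta^{-(1-2/l)}$ for small $\eta$. Hence no $\varepsilon>0$ works in Theorem~\ref{thm:main} for all sizes.
\end{theorem}

\begin{proof}
Take $\cU$ from Lemma~\ref{lem:sign} and let $\mathbb A=\cU+\iota\R^4$. On $\mathbb A$ we use the coordinates
\[
x=s_1(e_1+e_2)+s_2(e_3+e_4)+s_3\,o(\tau),\qquad s_3>0 .
\]
Let $\Sigma=\{\tau=0\}$, and define $\Psi(X,\cA)=X\cdot\cA$ on $\mathsf K\times\mathbb A$.

First, we find a normal form for $\Psi$. The rank of $\Psi|_{\mathsf K\times\Sigma}$ is lower semicontinuous and independent of $X$. So we can choose $\bar\cA=\cU+\iota\bar x\in\Sigma$, arbitrarily close to $\cU$, near which this rank is constant. Then $\Psi$ maps a neighborhood of $(I,\bar\cA)$ in $\mathsf K\times\Sigma$ submersively onto a submanifold $\mathbb M$. By \eqref{contact} and Lemma~\ref{lem:sign}(i), $\dist(\Psi,\mathbb M)=O(|\tau|^l)$ near $(I,\bar\cA)$. Let $\mu$ be the projection of $\Psi$ onto $\mathbb M$. We can complete $(\mu,\tau)$ to local coordinates $(u,\mu,\tau)$ on $\mathsf K\times\mathbb A$, in which
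\begin{equation}\label{normal}
\Psi=\mu+\tau^ln(u,\mu,\tau),
\end{equation}
with $n$ smooth and normal to $\mathbb M$ at $\mu$. Where $\tau=0$, the tangent space of $\mathbb M$ is thus the full range of $d\Psi$, which is $X\cdot(\fk\cdot\cA+\iota\R^4)$.

We claim that $\bar n:=n(I,\bar\cA)\ne0$. Let $x_V$ be the projection of $x$ onto $V$. The function $\vartheta(x)=\chi(x_V)/\|x_V\|^l$ is $\mathsf H$-invariant and equals $2^{-l/2}\sin^l\tau$ on $\mathbb A$. Write the coordinate vector $\partial_\tau$ as $(X\xi,\iota y)$, and take $\zeta$ from Lemma~\ref{lem:sign}(ii). Then
\[
c|\tau|^{l-1}\le|d\vartheta(y)|=|d\vartheta(\zeta x+y)|\le C\|\partial_\tau\Psi\|=C\|\partial_\tau(\tau^ln)\|,
\]
which proves the claim.

Second, we find a core with sign pattern $\cU$. Let $\cV=\xi\cdot\bar\cA+\iota y$ be tangent to $\mathbb M$ at $\bar\cA$. Since $\xi$ and $\zeta$ are skew,
\[
\langle\bar\cA,\cV\rangle=\langle\bar x,y\rangle=\langle\bar x,\zeta\bar x+y\rangle\qquad\text{for all }\zeta\in\fh .
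\]
By Lemma~\ref{lem:sign}(ii), $|\langle\cU,\cV\rangle|\le C\|\bar x\|\|\cV\|$, with $C$ independent of $\bar x$. So the normal space of $\mathbb M$ at $\bar\cA$ contains a tensor $\bar\cG=\cU+O(\|\bar x\|)$. After a small perturbation within this space, we may assume that
\begin{itemize}
\item $\langle\bar\cG,\bar n\rangle\ne0$;
\item $\bar\cA$ is a nondegenerate critical point of $\mu\mapsto\|\bar\cD-\lambda\mu\|^2$ on $\mathbb M$, where $\bar\cD=\lambda\bar\cA+\bar\cG$.
\end{itemize}
Indeed, the Hessian determinant in the second condition is a polynomial in $\bar\cG$ that is nonzero at $\bar\cG=0$.

Third, we construct stationary points. Let $\cD$ be near $\bar\cD$. The nondegenerate critical point persists as $\mu_\cD=X\cdot\cA$, with $(X,\cA)\in\mathsf K\times\Sigma$ near $(I,\bar\cA)$. Put
\[
\cS=0,\qquad\cG=X^\top\cdot\cD-\lambda\cA,\qquad\cL=\frac{\cD+\delta X\cdot\cG}{1+\delta}=X\cdot\Big(\cG+\frac w\delta\cA\Big).
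\]
The tensor $\cG$ is close to $\cU$ and orthogonal to $\fk\cdot\cA+\iota\R^4$. If $\bar x$ is small, it follows that $\operatorname{sign}\cG=\cU$ and $\cA\in\partial\|\cdot\|_1(\cG)$, with $|\cA|<1$ at the four zeros. Orthogonality to $\fk\cdot\cA$ means that the matrices
\[
X_i^\top P_iQ_i^\top=\Big(\cG+\frac w\delta\cA\Big)_{(i)}\cG_{(i)}^\top
\]
are symmetric, where $(i)$ denotes unfolding. Hence the point is stationary by \eqref{subdiff}. These matrices are close to $(1+w/\delta)\,\cU_{(i)}\cU_{(i)}^\top\succeq0$, and $\|\cD-\cL\|=w\|\cA\|$. So the point is regular when $\bar x$ is small and $\gamma$ is large.

Lastly, we find the valley. By \eqref{normal},
\[
f:=\tfrac12\|\cD-\lambda\Psi\|^2=\tfrac12\|\cD-\lambda\mu\|^2-\lambda\tau^l\langle\cD-\lambda\mu,n\rangle+\tfrac12\lambda^2\tau^{2l}\|n\|^2 .
\]
By the two conditions on $\bar\cG$, the submanifold $\{\mu=\mu_\cD\}$ is a valley of order $l$ for $f$. On the other hand,
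\[
f=f_0(X)+\tfrac12\|(I-\Pi)(X^\top\cdot\cD)-\lambda\iota x\|^2 .
\]
Take the expressions inside the squared norms, here and in \eqref{squares}, as new coordinates. Then $f_0$ has a valley of order $l$, and so does the restriction of $\Phi$ to the stratum. Lemma~\ref{lem:slow} completes the proof.
\end{proof}

The runs in Theorem~\ref{thm:sharp} start from special points. Their limits are not local minimizers, since $l$ is odd. The theorem shows that the guarantee of Theorem~\ref{thm:main}, which covers all starting points, is optimal. It makes no claim about random starting points.

\subsection{Exceptional data}

Sublinear convergence of alternating methods for special rank-one problems was observed by Espig and Khachatryan \cite{EK}. The next example shows that for P-BCD the exponent of the image error can be arbitrarily small.

\begin{proposition}\label{prop:null}
Let $n_1=n_2=n_3=1$. For every $\theta>0$ there are sizes and a tensor $\cD$ such that, for all large $\gamma$, some run satisfies $E_k\ge ck^{-\theta}$ for $k\ge2$.
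\end{proposition}

\begin{proof}
Let $s\ge1$. Among the cells of $\{0,\dots,s\}^2$, form the disjoint pairs
\[
\{(1,0),(0,1)\},\qquad\{(i+1,0),(i,i)\},\quad\{(0,i+1),(i+1,i)\}\quad(1\le i<s).
\]
Let the frontal slices of $\cT$ be the indicator matrix of each pair, together with two copies of the indicator matrix of each unpaired cell other than $(s,s)$. For unit vectors $x,y$ and $Z=xy^\top$,
\[
2-\|\cT(x,y,\cdot)\|^2=\sum_{\text{pairs }\{c,c'\}}(Z_c-Z_{c'})^2+2Z_{ss}^2 .
\]
Near $x=y=e_0$, put $\hat x_i=x_i/x_0$ and $\hat y_i=y_i/y_0$. Use as coordinates $\tau=\hat x_1$ and the vector $v$ with entries $\hat y_1-\hat x_1$, $\hat x_{i+1}-\hat x_i\hat y_i$, and $\hat y_{i+1}-\hat x_{i+1}\hat y_i$. Then $\hat x_s\hat y_s=\tau^F+O(\|v\|)$, where $F\ge2$ is the $(2s+1)$st Fibonacci number. For unit $z$ near $\hat z=\cT(x,y,\cdot)/\|\cT(x,y,\cdot)\|$, it follows that
\[
\sqrt2-\cT(x,y,z)\asymp\tau^{2F}+\|v\|^2+\|z-\hat z\|^2 .
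\]

Take $\cD=\lambda\cT$ and $\cU=1$, so that $f_0=\frac12\lambda^2(\cT(x,y,z)-1)^2$. By \eqref{squares}, the point with $\tau=0$, $v=0$, $z=\hat z$, and core $\lambda(\sqrt2-1)$ gives a stationary point, which is regular for large $\gamma$. By the Morse lemma with parameter $\tau$, it has a valley of order $2F$ with $b(0)>0$. Lemma~\ref{lem:slow} gives a run with $\|\cZ^k-\cZ^\infty\|\ge ck^{-1/(2F-2)}$.

For a nonzero scalar core, $(X,\cG)\mapsto\cY$ is an immersion. Since $\delta\cY^k=(1+\delta)\cL^k-\cD$, we get $E_k\ge c\|\cZ^k-\cZ^\infty\|$. Now take $s$ large.
\end{proof}

\section{Application to HSI Denoising and Destriping}\label{sec:app}

\subsection{Gaussian noise and block matching}

If $\cD$ contains independent nondegenerate Gaussian noise, then it has a density, and Theorem~\ref{thm:main} applies with probability one. This remains true when $\sR$ is chosen from the data by block matching. For fixed sizes there are only finitely many possible operators, and the union of their exceptional sets is null. The starting point may also depend on the data.

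The proofs in sections~\ref{sec:alg} and~\ref{sec:conv} are unchanged if $\delta$ and the block sizes depend on $j$. Theorem~\ref{thm:main} therefore covers the multi-scale model of \cite{LYLC} and the second phase of the two-phase method used there.

\subsection{Linear convergence with entrywise weights}

The construction in Theorem~\ref{thm:sharp} uses that all core entries have the same weight. Allowing different weights only changes the thresholds in step 3. Note that $\sR$ is surjective when no voxel is extracted twice, as for global extraction or non-overlapping blocks. Each $\sR_j$ is surjective when no voxel occurs twice in one block, as for overlapping local or full band blocks.

\begin{theorem}\label{thm:linear}
For almost every $(\cD,w)$, a run converges R-linearly in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $\sR$ is surjective;
\item[\textup{(b)}] each $\sR_j$ is surjective and the limit of the run is a local minimizer.
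\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi=(\cD,w)\notin\mathbb E$. Let $\bar\cZ$ be the limit, let $\cZ=\cZ^k$ with $k$ large, and put $t=r(\cZ)$. Define $\cZ'=(\bar\cS,X,\bar\cG,\bar\cL)$ and $\cY'=X\cdot\bar\cG$. By Corollary~\ref{cor:EB}, $\|\cZ-\cZ'\|\le Ct$. The weighted $\ell_1$ norm is convex, and the other terms of $\Phi$ are smooth near $\bar\cZ$ once the zero fibers are fixed. Hence
\[
\Phi(\cZ)-\Phi(\cZ')\le t\|\cZ-\cZ'\|+C\|\cZ-\cZ'\|^2\le Ct^2 .
\]
The set $\mathbb O_j$ of all tensors $X_j\cdot\bar\cG_j$ is an orbit of $O(m_1)\times O(m_2)\times O(m_3)$. It is a compact manifold, and $X_j\mapsto X_j\cdot\bar\cG_j$ is a submersion onto it. By stationarity, $\bar\cY_j$ is a critical point of the height function $\langle\sR_j\bar\cL,\cdot\rangle$ on $\mathbb O_j$. Therefore
\[
\Phi(\cZ')-\Phi(\bar\cZ)=-\delta\langle\sR\bar\cL,\cY'-\bar\cY\rangle\le C\|\cY'-\bar\cY\|^2 .
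\]
It now suffices to prove
\begin{equation}\label{Ybound}
\|\cY'-\bar\cY\|\le Ct .
\end{equation}
Indeed, \eqref{basic} then gives $\Phi_k-\Phi(\bar\cZ)\le Cd_k^2\le C(\Phi_{k-1}-\Phi_k)$. So the values, the steps, and the iterates converge geometrically.

(a) The formula for $e_\cL$ in \eqref{subdiff} gives $\|\sR^\top(\cY-\bar\cY)\|\le Ct$, and $\sR^\top$ is injective. Since $\|\cY'-\cY\|=\|\cG-\bar\cG\|\le Ct$, we get \eqref{Ybound}.

(b) The Riemannian gradient of $\Phi$ in $X$ at $\cZ'$ is $O(t)$. Hence so is the gradient of each height function at $\cY_j'$. This gives \eqref{Ybound} if the height functions are Morse. We show that, for almost every $\pi$, they are Morse at every local minimizer.

Suppose not. By (D1) and (D2), on some open set of parameters there is a $C^1$ selection $\bar\cZ(\pi)$ of local minimizers, in one stratum, at which some height function is not Morse. Let $\Omega$ be the support of the cores on this stratum, and fix the weights outside $\Omega$. By Sard's theorem, almost every height function on a given submanifold is Morse. Since each $\sR_j$ is surjective, Fubini's theorem shows that the map $(\cD,w_\Omega)\mapsto(\bar\cL,\bar\cG_\Omega)$ takes values in a null set. Its domain and target have the same dimension. So there is a direction $(\dot\cD,\dot w_\Omega)\ne0$ along which $\dot\cL=0$ and $\dot\cG=0$.

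Let $H\succeq0$ be the Hessian of $\Phi$ on the stratum, in product coordinates. Differentiate the stationarity equations in this direction. The equation for $X$ gives $H_{XX}\dot X=0$. Since $H\succeq0$, this implies $H_{\cG X}\dot X=0$ and $H_{\cL X}\dot X=0$. The equations for $\cG$ and $\cL$ now give $\dot w_\Omega=0$ and $\dot\cS=\dot\cD$. On the nonzero fibers, the equation for $\cS$ becomes $\nabla^2\varphi\,\dot\cS=0$, and $\nabla^2\varphi$ is invertible because $p\ne1$. On the zero fibers, $\dot\cS=0$ as well. Hence $\dot\cD=0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

For almost all data, P-BCD brings the restored image and the stripes within $\eta$ of a stationary pair at all but $o(1/\eta)$ iterations. This holds for the original model and algorithm, with any extraction operator and any starting point. The exponent $1$ is optimal, and an exceptional set of data is unavoidable. Generic entrywise weights give linear convergence under the conditions of Theorem~\ref{thm:linear}.

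Two questions remain open. For the last iterate, our results place the best universal exponent between $1/2$ and $1$. We also do not know whether, with one weight per core and generic data, convergence to a local minimizer is always linear for the extraction operators of \cite{LYLC}.

\end{document}
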